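# Noiseless generalization error of spectral algorithms on manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact learning curves of kernel methods are known when regularization is strong enough for the empirical kernel to concentrate, and when the kernel features behave like Gaussian vectors. Neither condition holds for a standard kernel trained to its best rate on noiseless i.i.d. data of fixed dimension. We find the asymptotic loss in this regime for Sobolev-type kernels on closed manifolds, including the Laplace, Matérn and ReLU neural tangent kernels. The result covers gradient descent, ridge regression and other smooth spectral algorithms, and it is uniform over all square-integrable targets. We show that (i) for uniform inputs, the loss depends on the problem only through its spectrum and the dimension $d$; (ii) the Gaussian feature model is the $d\to\infty$ limit of this law and differs from it at every finite $d$; (iii) the overlearning transition, previously observed in two solvable models, occurs for every nondegenerate kernel, input distribution and sample size.

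## 1 Introduction

A wide neural network trained by gradient descent (GD) is well approximated by a kernel method (Jacot et al., 2018). This has motivated the search for exact formulas for the generalization error of kernel methods. For kernel ridge regression (KRR) with $N$ samples and noise variance $\sigma^2$, the standard prediction (Bordelon et al., 2020) is

$$L_{\rm KRR}(\eta)=\frac12\frac{\partial\eta_{\rm eff}}{\partial\eta}\sum_l\frac{\eta_{\rm eff}^2c_l^2+\lambda_l^2\sigma^2/N}{(\eta_{\rm eff}+\lambda_l)^2},\qquad 1=\frac{\eta}{\eta_{\rm eff}}+\frac1N\sum_l\frac{\lambda_l}{\lambda_l+\eta_{\rm eff}}.\tag{1}$$

It involves only the kernel eigenvalues $\lambda_l$ and the target coefficients $c_l$. It describes the *Wishart model*, in which the kernel eigenfunctions are replaced by independent Gaussians.

Velikanov, Panov and Yarotsky (2024), VPY below, asked what replaces (1) for a spectral algorithm with a general profile $h(\lambda)$, especially under the power laws

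$$\lambda_l\sim l^{-\nu}\quad(\nu>1),\qquad c_l^2\sim l^{-\kappa-1}\quad(\kappa>0).\tag{2}$$

They solved a model with equally spaced inputs on a circle and treated the Wishart model approximately. With noise, the two models gave the same loss. Without noise they disagreed, which leaves open what the loss is for an actual kernel with i.i.d. inputs. In both models it became optimal to *overlearn* noiseless data, that is, to take $h>1$, when $\kappa>\nu-1$. VPY asked whether this threshold persists in other models.

Later work has settled two regimes. Li et al. (2024) obtain exact asymptotics for analytic profiles when the regularization is polynomially larger than $N^{-\nu}$, as it is in optimally tuned noisy problems. At the scale $N^{-\nu}$ itself, which noiseless problems require, there are exact results for KRR (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024) and for analytic profiles (Cheng, 2026). These assume concentration properties of the features that lead to the Wishart answer. For standard kernels in fixed dimension, the results we know at this scale concern lattices (Spigler et al., 2020) or rates without constants (Krieg and Sonnleitner, 2024; Long et al., 2024).

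*Our contribution* has three parts.

**Loss functional.** For i.i.d. uniform inputs on a closed manifold, we find the loss at the scale $N^{-\nu}$, with relative error $o(1)$ uniformly over noiseless targets (Theorem 1). The only non-spectral parameter that survives is the dimension. We deduce exact asymptotics in all phases of (2), and extend them to non-uniform densities.

**The Wishart model.** Below saturation, the loss constant converges to the Wishart constant as $d\to\infty$. At every finite $d$ the two differ, already for KRR (Theorem 2).

**Overlearning.** For an arbitrary data model and a target with random signs, the optimal algorithm overlearns on average exactly when $\kappa>\nu-1$ (Theorem 3). On manifolds, the gain over interpolation is a constant factor (Theorem 4).

## 2 Setting

**Generalization error.** We observe $y_i=f^*(x_i)+\sigma\xi_i$ for $i\le N$, where the $\xi_i$ are independent standard Gaussians. The loss of an estimator is $L_N=\frac12\mathbb E\|\hat f-f^*\|^2$, with the $L^2$ norm of the input distribution.

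**Data model.** Unless stated otherwise, the inputs are i.i.d. uniform on a closed, connected, smooth Riemannian manifold $M$ of dimension $d$ and volume one. Let $\Delta\ge0$ be its Laplacian. Put $D=v_d\Delta^{d/2}$, where $(2\pi)^dv_d$ is the volume of the unit ball in $\mathbb R^d$. By Weyl's law, the $l$-th eigenvalue of $D$ is asymptotic to $l$.

**Assumption 1.** The kernel $K$ is continuous and positive semidefinite. Its integral operator $T$ is injective, and $(1+D^\nu)T-I$ is compact for some $\nu>1$.

After multiplying $K$ by a constant, this holds whenever $T$ is an injective classical pseudodifferential operator with a constant isotropic principal symbol of order $-\nu d$. On a submanifold of Euclidean space, the Matérn kernel of smoothness $m$ has $\nu=1+2m/d$, and the Laplace kernel has $\nu=1+1/d$. On a submanifold of a sphere, the neural tangent kernel of a two-layer ReLU network with biases also has $\nu=1+1/d$.

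**Population spectrum.** We write $T\phi_l=\lambda_l\phi_l$ and $f^*=\sum_{l\ge1}c_l\phi_l$. Assumption 1 implies $\lambda_l\sim l^{-\nu}$. We locate the $l$-th mode relative to the sample size by $\tau_l=\lambda_l^{-1/\nu}/N\approx l/N$.

**Spectral algorithms.** Let $\mathbf K=(K(x_i,x_j))$ and $\mathbf k(x)=(K(x,x_i))$. We measure the eigenvalues of $\mathbf K/N$ in units of $N^{-\nu}$:

$$\hat f(x)=\mathbf k(x)^T\mathbf K^{-1}h(N^{\nu-1}\mathbf K)\,y.\tag{3}$$

A profile is *admissible* if $1-h(\lambda)=F\big(\frac1{1+\lambda}\big)$ with $F\in C^\infty[0,1]$, $F(0)=0$ and $F(1)=1$. Examples are KRR, $h_\eta=\lambda/(\lambda+\eta)$, and gradient flow, $h=1-e^{-t\lambda}$. Iterated KRR and smooth cut-offs are also admissible. Profiles need not be analytic, monotone or bounded by one.

## 3 The loss functional

**Theorem 1.** Let $h$ be admissible. There is a continuous function $\Psi_h:[0,\infty]\to(0,\infty)$, depending only on $d$, $\nu$ and $h$, such that under Assumption 1

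$$L_N[h]=\frac{1+o(1)}2\sum_l\frac{c_l^2\,\Psi_h(\tau_l)}{(1+N^\nu\lambda_l)^2}+\frac{\sigma^2}2\big(\Psi_h(\infty)-1+o(1)\big).\tag{4}$$

Both $o(1)$ terms are uniform over $f^*\in L^2(M)$ and $\sigma\ge0$. The same formula holds for $N$-dependent admissible profiles whose functions $F$ converge in $C^\infty[0,1]$ to that of $h$.

The last clause covers GD with a step $\alpha\le1/(2\max K)$ and $\lfloor tN^\nu/\alpha\rfloor$ iterations. Its residual polynomial, smoothly cut off beyond the spectrum, converges to $e^{-t\lambda}$ in the Schwartz topology.

The function $\Psi_h$ describes the error of learning a plane wave of frequency $k$, where $\tau=v_d|k|^d$, from a unit Poisson process in $\mathbb R^d$. The proof constructs it as a uniform limit of explicit sums over set partitions. Such sums are familiar from Euclidean and Vandermonde random matrices (Mézard et al., 1999; Ryan and Debbah, 2009).

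The main difficulty is that the rescaled kernel is unbounded, so moment expansions do not apply directly. Bounding it requires control of the error in regions that happen to contain no inputs, with no logarithmic loss and for every target. We obtain this control by inserting points into an empty region and comparing with a slightly larger sample (Lemma 2).

The next statement shows that the scaling in (3) is optimal up to a constant for each individual noiseless target.

**Proposition 1.** Any estimator in the span of the $K(\cdot,x_i)$ satisfies $L_N\ge c\sum_lc_l^2(1+N^\nu\lambda_l)^{-2}$ for large $N$, with $c>0$ independent of $N$ and $f^*$. Its coefficients may depend on $f^*$.

Long et al. (2024) identified this span as the cause of noiseless saturation and proved lower bounds on spheres and tori.

## 4 Results under power-law spectral distributions

In this section $\sigma=0$.

### 4.1 Loss asymptotics and saturation

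For $0<\kappa<2\nu$, define

$$C_d[h]=\frac12\int_0^\infty\Omega(\tau)\Psi_h(\tau)\,d\tau,\qquad \Omega(\tau)=\frac{\tau^{-\kappa-1}}{(1+\tau^{-\nu})^2}.\tag{5}$$

**Corollary 1.** Let $h$ be admissible and $\sum_{l>n}c_l^2\sim n^{-\kappa}/\kappa$. Then

$$L_N[h]\sim\begin{cases}C_d[h]\,N^{-\kappa},&\kappa<2\nu,\\ \frac12\Psi_h(0)\,N^{-2\nu}\log N,&\kappa=2\nu,\\ \frac12\Psi_h(0)\,\|T^{-1}f^*\|^2N^{-2\nu},&\kappa>2\nu.\end{cases}$$

A non-uniform density produces a mixture of these laws. We continue to define $T$, $\lambda_l$ and $c_l$ using the volume measure, and put $h^{(t)}(\lambda)=h(t^{1-\nu}\lambda)$.

**Corollary 2.** Let the inputs have a continuous positive density $p$. If $c_l^2\sim l^{-\kappa-1}$ with $\kappa<2\nu$ and the signs of the $c_l$ are independent and uniform, then

$$N^\kappa L_N[h]\to\int_Mp(x)^{1-\kappa}\,C_d\big[h^{(p(x))}\big]\,dx.$$

If instead $f^*$ is any fixed function in the range of $T$, then

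$$N^{2\nu}L_N[h]\to\frac12\int_Mp(x)^{1-2\nu}\,\Psi_{h^{(p(x))}}(0)\,|T^{-1}f^*(x)|^2\,dx.$$

### 4.2 The Wishart model as the infinite-dimensional limit

**Theorem 2.** Fix $\nu>1$ and $0<\kappa<2\nu$. Consider the Wishart model with $\lambda_l=l^{-\nu}$ and $c_l^2=l^{-\kappa-1}$. For each admissible $h$, the limit $C_{\rm W}[h]=\lim_NN^\kappa L_N[h]$ exists. Moreover:

1. $C_d[h]\to C_{\rm W}[h]$ as $d\to\infty$.
2. For every finite $d$ there is $b>0$ such that $C_d[h_\eta]-C_{\rm W}[h_\eta]\sim b\,\eta^{(\kappa-2)/\nu}$ as $\eta\to\infty$.

Thus the Gaussian approximation has a relative error that persists as $N\to\infty$ and disappears as the intrinsic dimension grows. The error comes from crossing partitions. Nordio et al. (2008) used their decay with dimension to obtain the Marchenko–Pastur law for multidimensional Vandermonde matrices.

### 4.3 The overlearning transition

We now allow any input distribution and any trace-class kernel $K=\sum\lambda_l\phi_l\otimes\phi_l$, with $\lambda_l>0$ and orthonormal $\phi_l$. Each training input has the input distribution, but their joint law is arbitrary. The target has independent uniform signs and summable $c_l^2=\lambda_l^{1+\alpha}$. Under (2), $\alpha=(\kappa+1-\nu)/\nu$.

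At a fixed $N$, we allow all bounded Borel profiles on the positive eigenvalues of $\mathbf K/N$, using the pseudoinverse if needed. Interpolation is $h\equiv1$. The learning measure $\rho^{(1)}$ of VPY is defined by $\mathbb E\langle f^*,\hat f\rangle=\int h\,d\rho^{(1)}$. For these targets it is positive.

**Theorem 3.** Suppose that the span of the $K(\cdot,x_i)$ is not almost surely invariant under $T$. For every $N$ and every sequence of profiles with $L_N[h_j]\to\inf_hL_N[h]$, the following limit exists, and

$$\operatorname{sign}\lim_{j\to\infty}\int(h_j-1)\,d\rho^{(1)}=\operatorname{sign}\alpha .$$

If $\alpha=0$, interpolation is optimal.

In particular, for $\kappa>\nu-1$ some overlearning profile strictly beats the infimum over all $h\le1$. That class contains every nonnegative ridge and every stopping time of gradient flow.

The case $\alpha=0$ is the classical optimality of kriging. For KRR in proportional asymptotics, Wu and Xu (2020) and Richards et al. (2021) related the sign of the optimal ridge to the alignment of target and covariance.

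**Theorem 4.** Return to uniform inputs on $M$ under Assumption 1, with the targets above and $\kappa\ne\nu-1$. There are $\eta>0$, $c>0$ and a number $t$ with the sign of $\kappa+1-\nu$ such that (3) with $h=1+t\eta/(\lambda+\eta)$ satisfies $L_N[h]\le(1-c)L_N[1]$ for all large $N$.

For $t>0$, this estimator is $\hat f_{\rm int}+t(\hat f_{\rm int}-\hat f_{\rm KRR})$. It extrapolates from KRR through the interpolant.

## 5 Discussion

Noiseless losses are universal within each dimension. For uniform inputs, the shape of the manifold and the lower-order details of the kernel affect the leading term only through $\lambda_l$ and $c_l$. The Wishart model lies at the infinite end of this family.

Our results have several limits. We have no closed form for $\Psi_h$. Theorem 1 excludes discontinuous profiles, including exact interpolation. Theorem 2 keeps $\nu$ fixed as $d$ grows, so it does not describe the joint limit $\nu=1+1/d$. Theorem 3 determines the sign of $h-1$ on average, and we do not claim a pointwise sign.

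## References

- B. Bordelon, A. Canatar, C. Pehlevan (2020). Spectrum dependent learning curves in kernel regression and wide neural networks. ICML.
- A. Buchholz (2001). Operator Khintchine inequality in non-commutative probability. *Math. Ann.* 319.
- C. Cheng (2026). Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.
- C. Cheng, A. Montanari (2024). Dimension free ridge regression. *Ann. Statist.* 52.
- E. B. Davies (1995). The functional calculus. *J. London Math. Soc.* 52.
- A. Jacot, F. Gabriel, C. Hongler (2018). Neural tangent kernel: convergence and generalization in neural networks. NeurIPS.
- M. Junge, Q. Xu (2008). Noncommutative Burkholder/Rosenthal inequalities II: applications. *Israel J. Math.* 167.
- D. Krieg, M. Sonnleitner (2024). Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.* 44.
- Y. Li, W. Gan, Z. Shi, Q. Lin (2024). Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599.
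- J. Long, X. Peng, L. Wu (2024). Optimal rates and saturation for noiseless kernel ridge regression. arXiv:2402.15718.
- M. Mézard, G. Parisi, A. Zee (1999). Spectra of Euclidean random matrices. *Nucl. Phys. B* 559.
- T. Misiakiewicz, B. Saeed (2024). A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938.
- F. Narcowich, J. Ward, H. Wendland (2005). Sobolev bounds on functions with scattered zeros. *Math. Comp.* 74.
- A. Nordio, C.-F. Chiasserini, E. Viterbo (2008). Reconstruction of multidimensional signals from irregular noisy samples. *IEEE Trans. Signal Process.* 56.
- D. Richards, J. Mourtada, L. Rosasco (2021). Asymptotics of ridge(less) regression under general source condition. AISTATS.
- Ø. Ryan, M. Debbah (2009). Asymptotic behaviour of random Vandermonde matrices with entries on the unit circle. arXiv:0802.3570.
- S. Spigler, M. Geiger, M. Wyart (2020). Asymptotic learning curves of kernel methods. *J. Stat. Mech.*
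- M. Velikanov, M. Panov, D. Yarotsky (2024). Generalization error of spectral algorithms. ICLR; arXiv:2403.11696.
- D. Wu, J. Xu (2020). On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. NeurIPS.

## A A priori estimates

### A.1 Rescaling

Dilate $M$ to volume $N$. From now on, inner products and norms refer to the dilated volume. The dilated Laplacian is $\Delta_N$, and $D_N=D/N$. Constants do not depend on $N$ or the target, and $N$ is large. Put

$$s=\nu d/2,\qquad A=N^{-\nu}T^{-1},\qquad Su=(u(x_i))_i,\qquad\omega=S^*S,$$
$$a(u)=\langle u,Au\rangle,\qquad\|u\|_s^2=\|u\|^2+a(u),\qquad\mathcal E(u)=a(u)+|Su|^2.$$

Let $\|\cdot\|_{-s}$ be the dual norm. Equations involving $A$ and $\omega$ are understood weakly on the complex space $H^s$. With $\varphi(\lambda)=h(\lambda)/\lambda$, estimator (3) becomes

$$\hat f=A^{-1}S^*\varphi(SA^{-1}S^*)y=\varphi(A^{-1}\omega)A^{-1}S^*y.\tag{6}$$

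By the Fredholm alternative, $(1+D^\nu)T$ is invertible, and its inverse is the identity plus a compact operator. Hence $\|(T^{-1}-D^\nu)u\|\le\|(\delta D^\nu+C_\delta)u\|$ for every $\delta>0$. Rescaling and interpolation give

$$\begin{gathered}\|Au\|\asymp\|(D_N^\nu+N^{-\nu})u\|,\qquad a(u)\asymp\langle u,(D_N^\nu+N^{-\nu})u\rangle,\\ |\langle u,(A-D_N^\nu)v\rangle|\le o(1)\|u\|_s\|v\|_s.\end{gathered}\tag{7}$$

By the resolvent identity and the Stone–Weierstrass theorem, $\|\psi(A^{1/\nu})-\psi(D_N)\|\to0$ for every $\psi\in C[0,\infty]$. The heat kernel bound $e^{-t\Delta}(x,x)\le C(1+t^{-d/2})$ gives

$$\mathbf 1_{[0,\tau]}(D_N)(x,x)\le C(\tau+1/N).\tag{8}$$

In Sections A.2 and A.3 we allow $n$ i.i.d. inputs whose intensity, meaning $n$ times their density, lies between two positive constants.

### A.2 Empty regions

We use local sampling inequalities in the manner of Narcowich et al. (2005) and Krieg and Sonnleitner (2024). Cover $M$ by finitely many smooth embeddings of $[0,1]^d$. A dyadic subcube $Q$ of generation $j$ has volume comparable to $|Q|:=N2^{-jd}$. Sums over cubes range over the generations with $|Q|\ge1$.

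Call $Q$ *good* if $j=0$, or if each of its descendants $j_0$ generations below contains an input. Here $j_0$ is a large constant depending on $d$ and $s$. For $j\ge1$, let $e_Q(u)$ be $\sum_{x_i\in Q}|u(x_i)|^2$ plus the squared $H^s$ seminorm on $Q$, taken in chart coordinates dilated by $N^{1/d}$. For $j=0$, let $e_Q=\mathcal E$. Then

$$\sum_{Q\text{ in one generation}}e_Q(u)\le C\mathcal E(u),\qquad \sup_Q|u|^2\le C|Q|^{\nu-1}e_Q(u)\quad\text{for good }Q.\tag{9}$$

The first bound follows from (7) and superadditivity of the squared seminorm. For $j=0$, the second follows from the reproducing property. For $j\ge1$, the Bramble–Hilbert lemma and Sobolev embedding give a polynomial of degree less than $s$ within $C(|Q|^{\nu-1}e_Q(u))^{1/2}$ of $u$ on $Q$. By Markov's inequality, its supremum on a good cube is at most twice its maximum over the inputs there.

Call a good cube *active* if it belongs to the finest generation or has a child that is not good. Active cubes cover $M$, because the smallest good cube containing a given point of a chart is active. Define

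$$\|u\|_\sharp^2=\sum_{Q\text{ active}}|Q|^{\nu+1}\int_Q|u|^2\ \ge\ \|u\|^2.$$

**Lemma 1.** We have $|\langle w,u\rangle|\le C\|w\|_\sharp\,\mathcal E(u)^{1/2}$. For deterministic $w$, $\mathbb E\|w\|_\sharp^2\le C\|w\|^2$.

*Proof.* By (9), $\int_Q|u|^2\le C|Q|^\nu e_Q(u)$ on active cubes. Apply Cauchy–Schwarz and $\sum_Q|Q|^{-1}e_Q(u)\le C\mathcal E(u)$. An active cube outside the finest generation has an empty descendant $j_0+1$ generations below. Hence $\mathbb P(Q\text{ active})\le Ce^{-c|Q|}$, which proves the second claim. ∎

### A.3 The resolvent bound

**Lemma 2.** Let $\beta,\beta'\in\mathbb C$ and $0<\gamma\le1$ satisfy $|\beta|\le3$ and $|\beta t+\beta't'|\ge\gamma(t+t')$ for all $t,t'\ge0$. Let $g$ be deterministic and let the pairs $(x_i,y_i)$ be i.i.d. Then the solution of $(\beta A+\beta'\omega)u=g+S^*y$ satisfies

$$\mathbb E\big[\mathcal E(u)+\|u\|_\sharp^2\big]\le C\gamma^{-4}\big(\|g\|_{-s}^2+\mathbb E|y|^2\big).$$

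*Proof.* The solution exists by Lax–Milgram. Write $g=(1+A)w$, so that $\|w\|_s=\|g\|_{-s}$. Testing the equation against $u$ and applying Lemma 1 gives

$$\mathbb E\,\mathcal E(u)\le C\gamma^{-2}\big(\|g\|_{-s}^2+\mathbb E|y|^2\big).\tag{10}$$

By (9), this also bounds the contribution of the finest generation to $\mathbb E\|u\|_\sharp^2$.

Fix an integer $k>3\nu+2$ and a small $c_k>0$. Call an input *isolated* if no other input lies within distance $c_k$. Put $\alpha=y-\beta'Su$, so that $\beta Au=g+S^*\alpha$. Test this against $v=\sum_{\rm isolated}\alpha_i\chi_i$, where $\chi_i$ is a smooth bump of radius $c_k/3$ with $\chi_i(x_i)=1$. The supports are disjoint, so $\|v\|_s^2\le C\|(1+\Delta_N)^{\lceil s\rceil}v\|^2\le C\sum_{\rm isolated}|\alpha_i|^2$. Therefore $\sum_{\rm isolated}|\alpha_i|^2\le C(a(u)+\|g\|_{-s}^2)$. Define

$$X_Q=e_Q(u)+\sum_{\text{isolated }x_i\in Q}|\alpha_i|^2.$$

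This is a symmetric function of the sample. Its sum over one generation is at most $C(\mathcal E(u)+\|g\|_{-s}^2)$.

Fix $Q$ and a descendant $Q'$ that is $j_0+1$ generations below. Choose $k$ boxes in $Q'$, each of volume at least $c_k|Q|$, at distance more than $c_k$ from one another and from the complement of $Q'$. Add one observation to each box, drawn from the conditional law, and mark the quantities for the enlarged sample by $+$.

Suppose that, for the original sample, $Q$ is good and $Q'$ is empty. Then the new inputs $z_i$ are isolated, and

$$(\beta A+\beta'\omega)(u^+-u)=\sum_{i\le k}\alpha_i^+\delta_{z_i}.$$

Testing against $u^+-u$ and using (9) twice gives $\sup_Q|u^+-u|^2\le C\gamma^{-2}|Q|^{2\nu-2}\sum_{i\le k}|\alpha_i^+|^2$. Applying (9) also to $u^+$, we obtain

$$\sup_Q|u|^2\le C\gamma^{-2}|Q|^{2\nu}X_Q^+.$$

Now take an unconditioned sample of size $n+k$. For each ordered $k$-tuple of indices, consider the event that these inputs occupy the respective boxes and all others avoid $Q'$. There are at least $n^k$ such events, and they are disjoint. Each box has probability at least $c|Q|/n$. By symmetry,

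$$\mathbb E\big[\mathbf 1_{Q'\text{ empty}}X_Q^+\big]\le C|Q|^{-k}\,\mathbb E_{n+k}X_Q.$$

There are boundedly many choices of $Q'$. So a cube outside the finest generation contributes at most $C\gamma^{-2}|Q|^{3\nu+2-k}\mathbb E_{n+k}X_Q$ to $\mathbb E\|u\|_\sharp^2$. Sum within each generation, apply (10) at sample size $n+k$, and sum the geometric series over generations. ∎

### A.4 Proof of Proposition 1

Take a partition of unity $(\chi_j)$ subordinate to unit balls, with bounded overlap and uniformly bounded derivatives. Let $E_j$ be the event that the support of $\chi_j$ contains no input, and put

$$\theta=\sum_j\chi_j\mathbf 1_{E_j}/\mathbb P(E_j).\tag{11}$$

Then $\mathbb E\theta=1$, $S\theta=0$, and every derivative of $\theta$ is uniformly bounded. By (7), multiplication by $\theta$ is uniformly bounded for the norms $\|\cdot\|_s$ and $\|(1+A)\cdot\|$.

Let $w=A(1+A)^{-1}f^*$ and $v=\theta(1+A)^{-1}w$. Since $Sv=0$, we have $\langle\hat f,Av\rangle=0$ for every $\hat f$ in the span. Thus $\mathbb E\langle f^*-\hat f,Av\rangle=\|w\|^2$, while $\|Av\|\le C\|w\|$. Hence

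$$\mathbb E\|f^*-\hat f\|^2\ge c\|w\|^2=cN\sum_lc_l^2(1+N^\nu\lambda_l)^{-2}.\qquad∎$$

## B Moments of the sampling operator

For a partition $\pi$ of $\{1,\dots,m\}$, let $\int_\pi$ denote integration over $z_1,\dots,z_m$ with the variables in each block identified. The next lemma is an operator Cauchy–Schwarz inequality of the kind used by Buchholz (2001).

**Lemma 3.** For operator-valued functions $X_j$, the norm of $\int_\pi X_1(z_1)\cdots X_m(z_m)$ is at most the product of the following costs:

- $\|\int X_j\|$ if $j$ is a singleton;
- $\|\int X_jX_j^*\|^{1/2}$ if $j$ is first in a larger block;
- $\|\int X_j^*X_j\|^{1/2}$ if $j$ is last in a larger block;
- $\sup\|X_j\|$ otherwise.

*Proof.* Apply the product to a vector from right to left. The last element of a block creates an $L^2$ variable by $v\mapsto(X_j(z)v)_z$. Middle elements act pointwise in this variable, and the first element integrates it out. The costs are the norms of these maps. ∎

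For self-adjoint $P_j$ with continuous kernels, grouping equal sample indices gives

$$\mathbb E[\omega P_1\omega\cdots P_{m-1}\omega]=\sum_\pi\frac{N(N-1)\cdots(N-|\pi|+1)}{N^{|\pi|}}\,\Gamma_\pi,\tag{12}$$

where $\langle f,\Gamma_\pi f'\rangle=\int_\pi f(z_1)P_1(z_1,z_2)\cdots P_{m-1}(z_{m-1},z_m)f'(z_m)$. The expected trace of $\prod_jSP_jS^*$ is the same sum with $f=f'=1$, restricted to partitions that join $1$ and $m$.

Put $\|P\|_\bullet=\max(\|P\|,\sup_x|P|(x,x))$.

**Lemma 4.** (i) $\|\Gamma_\pi\|\le\prod_j\|P_j\|_\bullet$, both on $M$ and on $\mathbb R^d$.

(ii) Let $P_j=\psi_j(D_N)$, with $\psi_j$ continuous and $O((1+\tau)^{-\nu})$. Let $\hat\Gamma_\pi(\tau)$ be the Fourier multiplier of the corresponding operator on $\mathbb R^d$. Then $\hat\Gamma_\pi\in C[0,\infty]$ and $\|\Gamma_\pi-\hat\Gamma_\pi(D_N)\|\to0$. The function $\hat\Gamma_\pi$ is constant if $\pi$ joins $1$ and $m$, and vanishes at infinity otherwise.

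(iii) If each block carries a fixed continuous weight $p$ on $M$, then (ii) holds with $p^{|\pi|}\hat\Gamma_\pi(D_N)$. Also, $p$ commutes with $\psi(D_N)$ up to $o(1)$ in norm for $\psi\in C[0,\infty]$.

*Proof.* (i) The case $m=1$ is trivial. Otherwise factor $P_j=V_jV_j'$, with $V_j=|P_j|^{1/2}$ and $V_j'=\operatorname{sign}(P_j)V_j$. Apply Lemma 3 with

$$X_1=f(z)(V_1\delta_z)^*,\qquad X_j=(V_{j-1}'\delta_z)(V_j\delta_z)^*,\qquad X_m=f'(z)V_{m-1}'\delta_z.$$

An interior factor costs at most $(\|P_{j-1}\|_\bullet\|P_j\|_\bullet)^{1/2}$. The end factors are never in the middle of a block. They cost at most $\|f\|\,\|P_1\|_\bullet^{1/2}$ and $\|f'\|\,\|P_{m-1}\|_\bullet^{1/2}$.

(ii) First let $P_j=e^{-t_j\Delta_N}$. These kernels have uniform Gaussian bounds. In normal coordinates they converge locally uniformly to Euclidean heat kernels, uniformly in the base point. If $1$ and $m$ are joined, $\Gamma_\pi$ is multiplication by a function that converges uniformly to a constant. Otherwise the Euclidean integral is a multiple $ce^{-t\Delta}$ of a heat kernel, and Schur's test gives $\|\Gamma_\pi-ce^{-t\Delta_N}\|\to0$.

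By (8), $\|\psi(D_N)\|_\bullet\le C\sup_\tau(1+\tau)^{(1+\nu)/2}|\psi(\tau)|$, and the same bound holds on $\mathbb R^d$. Linear combinations of heat multipliers approximate each $\psi_j$ in this weighted norm. To see this, truncate $\psi_j$, divide by one heat multiplier, and apply the Stone–Weierstrass theorem. Part (i) and multilinearity finish the argument.

(iii) The same proof applies, because the oscillation of $p$ on balls of fixed radius tends to zero under dilation. ∎

We also need an expansion for strong ridge regularization. Let $\eta\ge1$, and put

$$\rho=\eta^{-1/\nu},\qquad B=(1+\eta A)^{-1/2},\qquad W=B(1-\omega)B,$$

so that $\eta A+\omega=B^{-1}(I-W)B^{-1}$. Write $e_l=\phi_l/\sqrt N$, $\mu_l=N^\nu\lambda_l$ and $r_l=\eta/(\mu_l+\eta)$. The KRR residual for the target $e_l$ is

$$u_l^\eta=(\eta A+\omega)^{-1}\eta Ae_l=r_l(e_l+v_l),\qquad v_l=B(I-W)^{-1}B(1-\omega)e_l.\tag{13}$$

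**Lemma 5.** If $N\ge1/\rho$, then $\mathbb E\|v_l\|^2\le C\rho$ for every $l$, with $C$ independent of $\eta$.

*Proof.* By (7) and (8), $\sup_x\|B\delta_x\|^2\le C\rho$. Both $W$ and $z=B(1-\omega)e_l$ are sums of i.i.d. centered terms. In the expansion of $\mathbb E\|W^jz\|^2$, partitions with singletons vanish. In the others, each of the $2j+2$ factors costs at most $C\sqrt\rho$ in Lemma 3. Hence $\mathbb E\|W^jz\|^2\le C_j\rho^{j+1}$.

Let $v'=B\sum_{j<k}W^jz$, so that $(\eta A+\omega)(v_l-v')=B^{-1}W^kz$. Lemma 2 with $\beta=1$ and $\beta'=\gamma=1/\eta$ gives $\mathbb E\|v_l\|_\sharp^2\le C\eta^2$ and $\mathbb E\|B^{-1}v_l\|^2\le C\eta^3$. Testing against $v_l-v'$ yields $\mathbb E\,\mathcal E(v_l-v')\le C_k\eta^{3/2}\rho^{k/2}$. By Lemma 1,

$$\|v_l\|^2\le\|v_l\|\|v'\|+C\|v_l\|_\sharp\,\mathcal E(v_l-v')^{1/2}.$$

Thus $\mathbb E\|v_l\|^2\le C_k(\rho+\eta^{7/4}\rho^{k/4})$. Take $k\ge7\nu+4$. ∎

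## C Manifold model

### C.1 Proof of Theorem 1

*Step 1: resolvent representation.* We use the Helffer–Sjöstrand formula (Davies, 1995) for the smooth function $F(t)/t$. It provides a complex measure $\mu$ on $\{|\zeta|\le2\}\setminus\mathbb R$ with $F(t)/t=\int(t-\zeta)^{-1}d\mu$ on $[0,1]$. For each $m$, the integral $\int|\Im\zeta|^{-m}d|\mu|$ is finite, and $\mu$ can be chosen to bound it by a $C^{m'}$ norm of $F$. Since $h(0)=0$,

$$1-h(\lambda)=\int\frac{d\mu}{1-\zeta-\zeta\lambda},\qquad\varphi(\lambda)=-\int\frac\zeta{1-\zeta}\,\frac{d\mu}{1-\zeta-\zeta\lambda}.$$

Write $f^*=A^{-1}w+w$, where $w=A(1+A)^{-1}f^*$. By (6), the residual $U=f^*-\hat f$ is

$$U=w+\int u_\zeta\,d\mu,\qquad\big((1-\zeta)A-\zeta\omega\big)u_\zeta=w+\frac\zeta{1-\zeta}S^*(Sw+\sigma\xi).\tag{14}$$

Lemma 2 applies with $\gamma=\min(1,|\Im\zeta|)$. Put $Z^2=\|w\|^2+N\sigma^2$. Minkowski's inequality gives $\mathbb E\|U\|^2\le CZ^2$.

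For two profiles, the same estimate bounds the mean squared difference of the residuals by $C\|F_1-F_2\|_{C^{m'}}^2Z^2$. The last clause of the theorem therefore follows from the rest.

*Step 2: a bounded kernel.* Fix $0<\varepsilon\le1$. Define $u_\zeta^\varepsilon$ and $U_\varepsilon$ by (14), with the same $w$ but with $A_\varepsilon=D_N^\nu+\varepsilon$ in place of $A$. The difference $v=u_\zeta^\varepsilon-u_\zeta$ satisfies

$$\big((1-\zeta)A_\varepsilon-\zeta\omega\big)v=(1-\zeta)(A-D_N^\nu-\varepsilon)u_\zeta.$$

Let $\mathcal E_\varepsilon(v)=\langle v,A_\varepsilon v\rangle+|Sv|^2$. For $N^{-\nu}\le\varepsilon$, (7) gives $\mathcal E(v)+\varepsilon\|v\|_s^2\le C\mathcal E_\varepsilon(v)$. Testing against $v$ and using Lemma 1 and (7), we obtain

$$\gamma\,\mathcal E_\varepsilon(v)^{1/2}\le C\varepsilon\|u_\zeta\|_\sharp+o(1)\varepsilon^{-1/2}\|u_\zeta\|_s.$$

Since $\|v\|\le\varepsilon^{-1/2}\mathcal E_\varepsilon(v)^{1/2}$, Lemma 2 implies

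$$\mathbb E\|U-U_\varepsilon\|^2\le(C\varepsilon+o(1))Z^2.\tag{15}$$

*Step 3: a polynomial profile.* Put $P=A_\varepsilon^{-1}$, $\mathbf K_\varepsilon=SPS^*$, $f_\varepsilon=(1+P)w$ and $y_\varepsilon=Sf_\varepsilon+\sigma\xi$. Reversing the algebra of Step 1 gives $U_\varepsilon=f_\varepsilon-PS^*\varphi(\mathbf K_\varepsilon)y_\varepsilon$.

By (12) and Lemma 4(i), $\mathbb E\langle y_\varepsilon,\mathbf K_\varepsilon^jy_\varepsilon\rangle$ is at most $C_\varepsilon^{j+1}Z^2$ times the number of partitions of $j+1$ elements. The exponential generating function of these numbers is entire. Hence, for every $t$,

$$\mathbb E\langle y_\varepsilon,e^{t\mathbf K_\varepsilon}y_\varepsilon\rangle\le C_{\varepsilon,t}Z^2.\tag{16}$$

Define $\tilde U$ by replacing $\varphi$ in $U_\varepsilon$ with a polynomial $\tilde\varphi$. Then

$$\|U_\varepsilon-\tilde U\|^2\le\varepsilon^{-1}\big\langle y_\varepsilon,\mathbf K_\varepsilon(\varphi-\tilde\varphi)^2(\mathbf K_\varepsilon)y_\varepsilon\big\rangle.$$

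The function $\varphi$ is continuous on $[0,\infty]$, so it is a uniform limit of polynomials in $e^{-\lambda}$. The degree-$j$ Taylor polynomial of $e^{-k\lambda}$ has error at most $2^{-j}e^{2k\lambda}$. By (16), we can therefore choose $\tilde\varphi$ to make $\mathbb E\|U_\varepsilon-\tilde U\|^2\le\varepsilon Z^2$ for all large $N$.

*Step 4: the limit.* Expand $\mathbb E\|\tilde U\|^2$. It is a finite combination of expressions (12), with multipliers $P$ and $P^2$. Lemma 4(ii) gives

$$\mathbb E\|\tilde U\|^2=\langle w,\tilde\Psi(D_N)w\rangle+N\sigma^2\big(\tilde\Psi(\infty)-1\big)+o(1)Z^2,$$

where $\tilde\Psi\in C[0,\infty]$ depends only on $d,\nu,\varepsilon,\tilde\varphi$. The noise coefficient has this form because the partitions that survive at $\tau=\infty$ are those joining the two ends. These are also the partitions in the noise trace.

Let $\varepsilon\to0$, choosing $\tilde\varphi$ as in Step 3. The spectrum of $D_N$ becomes dense in $[0,\infty]$ as $N\to\infty$. So (15) and Step 3 show that the functions $\tilde\Psi$ are uniformly Cauchy. Call their limit $\Psi_h$. One choice of polynomials serves any two given models with the same $d$ and $\nu$, so $\Psi_h$ depends only on $d,\nu,h$.

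Finally, replace $\Psi_h(D_N)$ by $\Psi_h(A^{1/\nu})$ at a cost of $o(1)$ in norm. Proposition 1, applied to eigenfunctions, gives $\Psi_h\ge c>0$. The error $o(1)\|w\|^2$ is therefore a relative error. Dividing by $2N$ gives (4). ∎

### C.2 Proofs of the corollaries

*Corollary 1.* The measures $N^\kappa\sum_lc_l^2\delta_{\tau_l}$ converge weakly to $\tau^{-\kappa-1}d\tau$ on each interval $[\delta,\infty]$. If $\kappa<2\nu$, dyadic summation bounds the contribution of $\tau_l<\delta$ to $N^\kappa L_N$ by $C\delta^{2\nu-\kappa}$.

If $\kappa=2\nu$, summation by parts gives $\sum_{l\le\delta N}c_l^2/\lambda_l^2\sim\log N$, and the remaining modes contribute $O_\delta(N^{-2\nu})$. Let $\delta\to0$ and use continuity of $\Psi_h$ at zero. If $\kappa>2\nu$, apply dominated convergence to (4). ∎

*Corollary 2.* Steps 1–3 use only upper and lower bounds on the intensity.

First apply them to $n=\lfloor tN\rfloor$ uniform inputs. The coefficient of $\Gamma_\pi$ in (12) now tends to $t^{|\pi|}$. So the approximating function is a finite sum $\sum_jt^j\psi_j(\tau)$. As $\varepsilon\to0$ it converges to some $\Psi(t,\tau)$, uniformly in $\tau$ and locally uniformly in $t>0$. Theorem 1 at sample size $n$ identifies the limit:

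$$\frac{\Psi(t,\tau)}{(1+\tau^{-\nu})^2}=\frac{\Psi_{h^{(t)}}(\tau/t)}{(1+(\tau/t)^{-\nu})^2}.\tag{17}$$

For density $p$, the loss is $\mathbb E\langle U,pU\rangle/(2N)$. The weight $p$ acts as an additional singleton block. Lemma 4(iii) gives

$$\mathbb E\langle\tilde U,p\tilde U\rangle=\sum_j\langle w,p^{j+1}\psi_j(D_N)w\rangle+o(1)\|w\|^2.$$

For random signs, averaging turns these terms into traces. The local Weyl law states that $N^{-1}\operatorname{tr}(p^j\psi(D_N))\to\int_Mp^j\cdot\int\psi\,d\tau$ for continuous compactly supported $\psi$, with $\int_M$ taken in the original volume. It also holds for $\psi(A^{1/\nu})$, since the difference has rank $O(N)$ and norm $o(1)$. The tails in $\tau$ are negligible because $\Omega$ is integrable. Thus $2N^\kappa L_N\to\int_Mp\int\Omega(\tau)\Psi(p,\tau)\,d\tau$, and (17) gives the first claim.

For $f^*$ in the range of $T$, we have $w=N^{-\nu}(1+A)^{-1}T^{-1}f^*$. On the original $L^2(M)$, $(1+A)^{-1}\to I$ and $\psi_j(D_N)\to\psi_j(0)$ strongly. By (17), $\Psi(t,0)=t^{-2\nu}\Psi_{h^{(t)}}(0)$, which gives the second claim. ∎

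## D Wishart model

### D.1 Estimates uniform in the dimension

By Theorem 1, we may compute $C_d[h]$ on the flat torus. Take the real Fourier basis ordered by frequency, $\lambda_l=l^{-\nu}$, and $c_l=\pm l^{-(\kappa+1)/2}$ with random signs. Signs do not affect the Wishart loss.

In both models $A=\operatorname{diag}(\tau_l^\nu)$ with $\tau_l=l/N$, and $S$ has i.i.d. rows $s_i=(\phi_l(x_i)/\sqrt N)_l$. The features are bounded by $\sqrt2$ or Gaussian. So for a diagonal $\Theta\ge0$ with $t=N^{-1}\operatorname{tr}\Theta$,

$$\mathbb E\langle s_i,\Theta s_i\rangle^q\le C_qt^q,\qquad N\,\mathbb E\big[\langle s_i,\Theta s_i\rangle s_is_i^*\big]\le3tI.\tag{18}$$

Constants in this subsection depend neither on $d$ nor on the model. Write $|X|_q=(N^{-1}\mathbb E\operatorname{tr}|X|^q)^{1/q}$; these norms satisfy Hölder's inequality. Regard $U$ in (14) as a linear map of $w$, and $\Omega$ as $\operatorname{diag}\Omega(\tau_l)$. Then $2N^\kappa L_N=|U\Omega^{1/2}|_2^2$.

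Put $G=(A+\omega)^{-1}$. We claim that for some $p>1$ and all $q\ge2$,

$$|W|_q\le C_q\sqrt\rho,\qquad|G^{1/2}|_q\le C_q,\qquad|\Omega^{1/2}|_{2p}+|S\Omega^{1/2}|_{2p}\le C.\tag{19}$$

The noncommutative Rosenthal inequality (Junge and Xu, 2008) states that independent centered self-adjoint $X_i$ satisfy

$$\mathbb E\operatorname{tr}\Big(\sum X_i\Big)^{2k}\le C_k\Big[\operatorname{tr}\Big(\sum\mathbb EX_i^2\Big)^k+\sum\mathbb E\operatorname{tr}X_i^{2k}\Big].$$

Since $N^{-1}\operatorname{tr}B^2\le C\rho$, this and (18) give the first bound for even $q$. Interpolation gives it for all $q\ge2$.

For the second bound, let $t\le1/2$ and $\eta=1/(2t)$. On a subspace where $A+\omega\le t$, we have $\eta A+\omega\le\frac12B^{-2}$. So $A+\omega$ has at most $4^k\operatorname{tr}W^{2k}$ eigenvalues below $t$, and their expected number is at most $C_kNt^{k/\nu}$. For $t>1/2$ their number is at most $Nt^{1/\nu}$, since $\omega\ge0$. Integration in $t$ proves the bound.

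For the third, $\kappa<2\nu$ allows us to choose $p\in(1,2]$ with $N^{-1}\operatorname{tr}\Omega^p$ bounded. Put $z_i=\Omega^{1/2}s_i$ and condition on $z_i$. Operator concavity and monotonicity of $t^{p-1}$ give

$$\mathbb E\Big\langle z_i,\Big(\sum_jz_jz_j^*\Big)^{p-1}z_i\Big\rangle\le\mathbb E\big\langle z_i,(\|z_i\|^2+\Omega)^{p-1}z_i\big\rangle\le\mathbb E\|z_i\|^{2p}+N^{-1}\operatorname{tr}\Omega^p.$$

Summing over $i$ and using (18) completes the proof of (19).

Now repeat Step 2 with $A_\varepsilon=A+\varepsilon$. In place of Lemma 1, use $|\langle u,v\rangle|\le\|G^{1/2}u\|\,\mathcal E(v)^{1/2}$. This gives $\|u_\zeta^\varepsilon-u_\zeta\|\le3\gamma^{-1}\sqrt\varepsilon\,\|G^{1/2}u_\zeta\|$. The inverse of $(1-\zeta)A-\zeta\omega$ has the form $G^{1/2}OG^{1/2}$ with $\|O\|\le1/\gamma$. Also $\|G^{1/2}S^*\|\le1$. Hölder's inequality and (19) therefore give

$$|U\Omega^{1/2}|_2\le C,\qquad|(U-U_\varepsilon)\Omega^{1/2}|_2\le C\sqrt\varepsilon.$$

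Step 3 is uniform as well. On the torus, $\|P\|_\bullet\le\max(\|P\|,2N^{-1}\operatorname{tr}P)\le C_\varepsilon$. In the Wishart model, $\|SP^{1/2}\|$ has bounded mean and Gaussian concentration at scale $(\varepsilon N)^{-1/2}$, which gives (16) for large $N$ by Cauchy–Schwarz.

So one pair $(\varepsilon,\tilde\varphi)$ approximates the rescaled loss to any prescribed accuracy as $N\to\infty$, simultaneously for all $d$ and for the Wishart model.

### D.2 Proof of Theorem 2

*Existence and part 1.* By Section D.1, it suffices to treat

$$N^{-1}\mathbb E\operatorname{tr}\big(\omega\psi_1\omega\cdots\psi_{m-1}\omega\psi_m\big).\tag{20}$$

Here $\psi_j$ stands for $\psi_j(A^{1/\nu})$. For $j<m$ these functions are as in Lemma 4, and $\psi_m$ is continuous with $|\psi_m|\le C\Omega$. On a fixed torus, $\|\psi_j(A^{1/\nu})-\psi_j(D_N)\|_\bullet\to0$ for $j<m$ by Weyl's law. Hence (20) tends to $\sum_\pi I_\pi$, where $I_\pi=\int\psi_m\hat\Gamma_\pi\,d\tau$.

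Form a graph by identifying the vertices of the $m$-cycle according to $\pi$, with $\psi_j$ on its $j$-th edge. Choose a spanning tree that avoids edge $m$. In Fourier variables,

$$I_\pi=\int\prod_{j=1}^m\psi_j(v_d|k_j|^d)\prod_{j\notin\text{tree}}\frac{dk_j}{(2\pi)^d}.\tag{21}$$

The momentum of a tree edge is the signed sum of the other momenta across the cut that it defines. The measure $dk/(2\pi)^d$ pushes forward to $d\tau$.

If $\pi$ is noncrossing, every edge lies on exactly one cycle, and each cycle carries one free momentum. Then $I_\pi=\prod_{\rm cycles}\int\prod_{j\in\rm cycle}\psi_j\,d\tau$, which does not depend on $d$. These are exactly the planar terms of Wick's formula for (20) in the Wishart model, whose other terms are $O(1/N)$. Thus the Wishart limit of (20) exists and equals the sum of $I_\pi$ over noncrossing partitions.

If $\pi$ is crossing, the original cycle visits two blocks alternately. Every cut separating them contains at least four edges. Some tree edge therefore carries a signed sum of at least three free momenta, at least two of which belong to edges $j<m$.

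On $\mathbb R^d$, $\|\psi(D)\|_\bullet=\max(\sup|\psi|,\int|\psi|\,d\tau)$ does not depend on $d$. By Lemma 4(i), we may thus assume that $\psi_1,\dots,\psi_{m-1}$ have compact support. Then

$$|I_\pi|\le C\sup_{z\in\mathbb R^d}\mathbb P(|k+k'+z|\le1),$$

where $k,k'$ are independent and uniform in the unit ball. By Anderson's inequality, the supremum is attained at $z=0$. It tends to zero as $d\to\infty$, because $|k+k'|\to\sqrt2$ in probability. This proves part 1.

*Part 2.* Let $\Theta(\tau)=\tau^{-\kappa-1}(1+\eta^{-1}\tau^{-\nu})^{-2}\le\eta^2\Omega(\tau)$. By (13),

$$2N^\kappa L_N[h_\eta]=\big|\big(I+B(I-W)^{-1}B(1-\omega)\big)\Theta^{1/2}\big|_2^2.$$

Put $G_\eta=(\eta A+\omega)^{-1}\le G$. The operator $Y=B(I-W)^{-1}=G_\eta B^{-1}$ satisfies $YY^*\le G_\eta^2+G_\eta$. Also $B\omega B=B^2-W$. So (19) bounds $|Y|_q$ and $|BS^*|_q$ uniformly in $\eta$ for all large $q$. By Hölder's inequality, replacing $(I-W)^{-1}$ with $\sum_{j<k}W^j$ changes the displayed quantity by at most $C_k\eta^2\rho^{k/2}$. Choose $k$ to make this $O(\rho^{3-\kappa})$.

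The truncated quantity is a finite sum of traces (20) with positive multipliers and with $1-\omega$ in place of $\omega$. Replacing one factor $\omega$ by $1$ gives the same integral as making its position a singleton, and singletons do not affect crossings. By inclusion–exclusion, a trace of length $m$ tends to $(-1)^m\sum I_\pi$, summed over partitions without singletons. The Wishart limit retains only the noncrossing ones.

Integral (21) has $m+1-|\pi|$ free momenta. Substituting $\tau\mapsto\rho\tau$ shows that $I_\pi$ is a constant times $\rho^{m-|\pi|-\kappa}$. A crossing partition without singletons has $m-|\pi|\ge2$, with equality only for $\{1,3\},\{2,4\}$. For that partition, $(-1)^m=1$ and (21) is strictly positive. Hence

$$C_d[h_\eta]-C_{\rm W}[h_\eta]=b\rho^{2-\kappa}+O(\rho^{3-\kappa}),\qquad b>0.\qquad∎$$

## E The overlearning transition point

### E.1 Proof of Theorem 3

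Let $\Lambda=\operatorname{diag}(\lambda_l)$. Let $\hat\Sigma$ be the empirical second-moment operator of the features $\sqrt{\lambda_l}\phi_l$, and $\Pi$ the orthogonal projection onto its null space. Set $h(0)=0$ and $R=I-h(\hat\Sigma)$. Interpolation corresponds to $R=\Pi$.

The residual for the target $\phi_l$ is $\sum_mR_{ml}\sqrt{\lambda_m/\lambda_l}\,\phi_m$. Averaging over signs gives

$$2L_N[h]=\mathbb E\sum_{l,m}\lambda_l^\alpha\lambda_mR_{lm}^2,\qquad\int h\,d\rho^{(1)}=\mathbb E\operatorname{tr}\big(\Lambda^{1+\alpha}h(\hat\Sigma)\big).$$

Put $J=\mathbb E\operatorname{tr}(\Lambda^{1+\alpha}\Pi)$. Symmetrizing in $l$ and $m$ yields

$$\begin{gathered}2L_N[h]=J+\int(1-h)^2d\rho^{(1)}-\mathcal D(R),\\ \mathcal D(R)=\frac12\,\mathbb E\sum_{l,m}(\lambda_l-\lambda_m)(\lambda_l^\alpha-\lambda_m^\alpha)R_{lm}^2.\end{gathered}\tag{22}$$

Every nonzero term of $\mathcal D$ has the sign of $\alpha$. By hypothesis, $\Pi$ does not almost surely commute with $\Lambda$. Hence $\mathcal D(\Pi)\ne0$ when $\alpha\ne0$.

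Let $L^*=\inf_hL_N[h]$. We claim that $J-2L^*$ has the sign of $\alpha$.

- If $\alpha>0$, then $2L^*\le2L_N[1]=J-\mathcal D(\Pi)<J$.
- If $\alpha=0$, then $\mathcal D=0$, so $h\equiv1$ is optimal and $2L^*=J$.
- If $\alpha<0$, then (22) gives $2L^*\ge J$. In the case of equality, a minimizing sequence would satisfy $\mathcal D(R)\to0$ and $\int(1-h)^2d\rho^{(1)}=\mathbb E\operatorname{tr}\big(\Lambda^{1+\alpha}(R-\Pi)^2\big)\to0$. Then $R_{lm}\to\Pi_{lm}$ in mean square, and Fatou's lemma would give $\mathcal D(\Pi)=0$, a contradiction.

Along any minimizing sequence, $\mathbb E\langle f^*-\hat f_j,\hat f_j\rangle\to0$. Otherwise, multiplying $h_j$ by a suitable constant would reduce the loss by a fixed amount along a subsequence. Hence $\mathbb E\langle f^*,f^*-\hat f_j\rangle\to2L^*$. This expectation equals $J-\int(h_j-1)\,d\rho^{(1)}$, so

$$\int(h_j-1)\,d\rho^{(1)}\to J-2L^*.\qquad∎$$

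### E.2 Proof of Theorem 4

Let $u_l=\sum_m\Pi_{ml}\sqrt{\mu_m/\mu_l}\,e_m$ be the interpolation residual for $e_l$. We first show that

$$\mathbb E\|u_l\|^2\le C\mu_l^{-2},\qquad\mathbb E\,\Pi_{ll}\asymp(1+\mu_l)^{-1}.\tag{23}$$

For the first bound, apply Lemma 2 with $\beta=\gamma=1$, $g=Ae_l$ and $y=0$. Then let $\beta'\to\infty$ and use Fatou's lemma. Since $\Pi_{ll}=\langle e_l,u_l\rangle\le1$, the upper bound on $\mathbb E\Pi_{ll}$ follows. The function $\theta e_l$ from (11) vanishes at all inputs, so

$$\Pi_{ll}\ge\frac{\langle e_l,\theta e_l\rangle^2}{\mu_l\,a(\theta e_l)}\ge c\,\frac{\langle e_l,\theta e_l\rangle^2}{1+\mu_l}.$$

Jensen's inequality gives the lower bound.

Define the rescaled quantities

$$I=\sum_l\mu_l^{1+\alpha}\mathbb E\|u_l\|^2,\qquad J_\eta=\sum_l\mu_l^{1+\alpha}\mathbb E\langle u_l,u_l^\eta\rangle,$$
$$J=\sum_l\mu_l^{1+\alpha}\mathbb E\Pi_{ll},\qquad J_\eta'=\sum_l\mu_l^{1+\alpha}r_l\,\mathbb E\Pi_{ll}.$$

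Here $I=2N^{\kappa+1}L_N[1]$, which we may assume finite. Proposition 1 gives $I\ge cN$. Together with Theorem 1, it also gives $L_N[h_\eta]\le C_\eta L_N[1]$.

The profile $h=1+t\eta/(\lambda+\eta)$ has residuals $u_l-t(u_l^\eta-u_l)$. Therefore

$$2N^{\kappa+1}L_N[h]\le I-2t(J_\eta-I)+C_\eta t^2I.$$

It suffices to find a fixed $\eta$ such that $\operatorname{sign}(\alpha)(J_\eta-I)\ge cI$ for large $N$.

By (13) and Lemma 5,

$$|J_\eta-J_\eta'|\le C\sqrt\rho\sum_l\mu_l^{1+\alpha}r_l\big(\mathbb E\|u_l\|^2\big)^{1/2}\le C\sqrt\rho\,(J_\eta'+I).$$

For $\mu_l\ge1$ we used (23). For $\mu_l<1$ we used Cauchy–Schwarz and $\sum_{\mu_l<1}\mu_l^{1+\alpha}\le CN\le CI$. It is thus enough to prove $\operatorname{sign}(\alpha)(J_\eta'-I)\ge cI$ for all large $\eta$, with $c$ independent of $\eta$.

By (23), for $\mu_l\ge1$,

$$\sum_m\mathbb E\Pi_{lm}^2=\mathbb E\Pi_{ll}\ge c/\mu_l,\qquad\sum_m\mu_m\mathbb E\Pi_{lm}^2\le C/\mu_l.$$

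Fix a large constant $X$. For each of the order $N$ indices with $\mu_l\in[X,2X]$, at least half of the first sum comes from $\mu_m<X/2$. Identity (22) now gives

$$\operatorname{sign}(\alpha)(J-I)\ge cN.\tag{24}$$

If $\alpha<0$, then $J\le CN$ by (23). So (24) gives $J_\eta'\le J\le(1-c)I$, as required.

If $\alpha>0$, the modes with $\mu_l<1$ contribute at most $\sum_m\mu_m\mathbb E\Pi_{mm}\le CN$ to $I$. Hence $I\le C\sum_{\mu_l\ge1}\mu_l^{\alpha-1}$. There are two cases.

*Case $\alpha\nu<1$.* Here $I\le CN$, and

$$0\le J-J_\eta'\le C\sum_l\frac{\mu_l^{1+\alpha}}{1+\mu_l}\,\frac{\mu_l}{\mu_l+\eta}\le\delta_\eta N,$$

where $\delta_\eta\to0$ as $\eta\to\infty$ by dominated convergence. So (24) gives $J_\eta'\ge(1+c)I$ for large $\eta$.

*Case $\alpha\nu\ge1$.* By (23), for large $N$,

$$J_\eta'\ge c\sum_{\mu_l\ge1}\mu_l^{\alpha-1}\min(\mu_l,\eta)\ge c'N\log\eta.$$

Splitting the upper bound for $I$ at any $X'\le\eta$ gives $I\le(C/X'+C_{X'}/\log\eta)J_\eta'$. Choose $X'$ large and then $\eta$ large to obtain $J_\eta'\ge2I$. ∎
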